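# A SHORT PROOF OF THE NON-STANDARD LIMIT THEOREMS FOR STOCHASTIC APPROXIMATION AND URN MODELS

Claude

*Autonomous unpublished manuscript*

**Key Words:** Robbins–Monro procedure, generalized urn scheme, conditional limit theorems, maximum principle.

## ABSTRACT

Kaniovski and Pflug found the non-Gaussian limit law of the scalar Robbins–Monro procedure with steps $a/n$ when the regression function behaves at its root like a signed power of order $\gamma\in(1/2,1)$. We give a short proof by applying a maximum principle to the smoothed distribution function of the normalized error. The only tools are Taylor's formula and the convergence of nonnegative supermartingales.

The argument works for every $\gamma\in(0,1)$ on the event of convergence to the root, provided that near the root the noise has a positive limiting variance and satisfies a condition of Lindeberg type. Several roots and urn schemes are therefore covered at once. Under the original hypotheses the unconditional theorem follows if the noise variance grows at most quadratically, or more generally if the procedure converges almost surely. An example shows that such a proviso, tacit in the original statement, is necessary.

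## 1 MOTIVATION AND STATEMENT OF THE PROBLEM

Suppose that customers arrive one at a time and choose between two products. Each takes the first product with a probability $\pi(x)$ depending on its current market share $x$. This is the generalized urn scheme of [6]. If $X_n$ denotes the share after $n-1$ purchases, then

$$X_{n+1}=X_n+\frac1n\big[\chi_{\{\xi_n<\pi(X_n)\}}-X_n\big],\qquad n\ge n_0, \tag{1.1}$$

where the $\xi_n$ are independent and uniform on $[0,1]$, and $\chi$ denotes an indicator. When many customers are nearly indifferent at an equilibrium, $\pi$ may have infinite slope there, and linearization no longer describes the fluctuations.

The recursion (1.1) is an instance of the Robbins–Monro procedure [13]

$$X_{n+1}=X_n-\frac an\,[g(X_n)+z_n(X_n)],\qquad n\ge n_0,\quad X_{n_0}=\text{const},\quad a>0. \tag{1.2}$$

Here $g$ is a Borel function, and $z_n(x)$ is a Borel function of $(x,\xi_n)$ for independent random variables $\xi_n$, with $Ez_n(x)=0$ and $Ez_n(x)^2<\infty$. We consider a root $\Theta$ of $g$ at which

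$$g(\Theta+x)=g_0(x)(1+o(1))\ \text{ as }x\to0,\qquad g_0(x)=\begin{cases}\alpha_1x^\gamma,&x\ge0,\\-\alpha_2|x|^\gamma,&x<0,\end{cases} \tag{1.3}$$

with $\alpha_1,\alpha_2>0$ and $0<\gamma\le1$.

For $\gamma=1$ and $\alpha_1=\alpha_2\ge1/(2a)$ the limit laws are Gaussian under standard assumptions [5, 12]. The piecewise linear case was treated in [7, 9]. Kaniovski and Pflug [8] showed that for $1/2<\gamma<1$ the normalization is $n^{1/(1+\gamma)}$, and they identified the limit. Their proof passes through a chain of auxiliary recursions, in which the drift is smoothed and the noise is frozen at the root, renormalized and truncated. The distribution functions are then compared with nearly stationary ones. The errors in this comparison must be summable, which forces $\gamma>1/2$.

A different route to results of this kind goes through a limiting diffusion and its ergodic properties [3, 4]. For constant steps and flat minima, a recent result with an analogous limit is [15]. We know of no later proof of the theorem of [8] itself.

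In this paper we use neither auxiliary recursions nor a diffusion. We perturb the limit distribution function $F$ by a small multiple of $2-F^2$. The smoothed distribution function of the normalized error then falls below the perturbed function and stays there. The perturbation absorbs all errors, so they need not be summable.

The normalization and the conditional formulation come from [8]. Comparison with upper functions goes back to Petrovsky and Kolmogorov (see [10]), and the expansion of a smooth test function to Lindeberg [11]. Arguing at a maximum point is the standard device for monotone difference schemes [2], and the theory of such schemes was applied to distribution functions of random recursions in [1]. Lemma 2.2 is the usual supermartingale argument (cf. [14]). No result of these papers is used in the proofs.

## 2 LIMIT THEOREMS FOR THE ROBBINS–MONRO PROCEDURE BY A MAXIMUM PRINCIPLE

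We need two lemmas, of which the first contains the main idea. We write $E_n$ for conditional expectation given the past $\mathcal F_n$, which for (1.2) is generated by $\xi_k$, $k<n$. Also $E[Y;A]=EY\chi_A$, and $\|\cdot\|$ is the supremum norm.

**Lemma 2.1.** Let $U_n$, $n\ge N$, be adapted to $\{\mathcal F_n\}$, and let $A_n\in\mathcal F_n$ be decreasing events with intersection $A$. Let $\sigma>0$, $h_n>0$, $h_n\to0$ and $\sum h_n=\infty$. Let $b$ be continuous, with $b(u)\operatorname{sgn}u\to\infty$ as $|u|\to\infty$. Assume that on $A_n$ the increments $D_n=U_{n+1}-U_n$ satisfy

$$E_nD_n=-h_nb(U_n)(1+o(1)),\quad E_nD_n^2=h_n(\sigma^2+o(1)),\quad E_n[D_n^2\min(1,|D_n|)]=h_n\,o(1), \tag{2.1}$$

where each $o(1)$ is bounded in modulus by a nonrandom sequence tending to zero. Then $P\{U_n<y,\,A\}\to F(y)P(A)$ for every $y$, where $F$ is the distribution function with density

$$f(x)=C\exp\Big\{-\frac2{\sigma^2}\int_0^xb(u)\,du\Big\}. \tag{2.2}$$

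**Proof.** *Tightness.* After increasing $N$, we have $h_k\le1$ for $k\ge N$, and (2.1) gives a constant $K$ such that

$$E_kU_{k+1}^2\le U_k^2-2h_k|U_k|+Kh_k\quad\text{on }A_k .$$

Fix $R\ge1$ and $n>N$. For $N\le k\le n$ put

$$R_k=R+\sum_{k\le j<n}h_j,\qquad V_k=\chi_{A_k}\min(1,U_k^2/R_k^2).$$

If $|U_k|<R_k$, then $U_k^2-2h_k|U_k|\le U_k^2(1-h_k/R_k)^2=U_k^2R_{k+1}^2/R_k^2$. Hence, for $k<n$,

$$E_kV_{k+1}\le V_k+\frac{Kh_k}{R_{k+1}^2}\le V_k+2K\Big(\frac1{R_{k+1}}-\frac1{R_k}\Big).$$

The first inequality is trivial if $|U_k|\ge R_k$ or if $A_k$ fails, and the second uses $R_k\le2R_{k+1}$. Summing gives $EV_n\le EV_N+2K/R$. As $n\to\infty$ we have $R_N\to\infty$, so $EV_N\to0$ and

$$\limsup_{n\to\infty}P\{|U_n|\ge R,\,A_n\}\le2K/R. \tag{2.3}$$

*The upper function.* Fix $y$ and $\eta>0$, and set

$$p=P(A),\qquad H=pF+\eta(2-F^2),\qquad \mathcal L\varphi=\tfrac12\sigma^2\varphi''+b\varphi'.$$

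Since $\mathcal LF=0$, we have $\mathcal LH=-\eta\sigma^2f^2<0$. Take $R>1+|y|$ with $2K/R<\eta$ and $1-F(R)<\eta$. Let $I=[-R-1,R]$, and choose $c>0$ such that $\mathcal LH\le-3c$ on $I$. By continuity of $b$ there is an $\varepsilon\in(0,1)$ for which

$$\omega=\sup\{|b(u)-b(x)|:x\in I,\ x\le u\le x+\varepsilon\}$$

satisfies $\omega|H'|\le c$ on $I$. Let $\Psi$ be a smooth distribution function with $\Psi(-\varepsilon)=0$ and $\Psi(0)=1$, and define

$$G_n(x)=E[\Psi(x-U_n);A_n].$$

Then $P\{U_n\le x,A_n\}\le G_n(x)\le P\{U_n\le x+1,A_n\}$. For large $n$ we have $G_n<H$ at both ends of $I$. At the left end this follows from (2.3) and $H\ge\eta$. At the right end it follows from $G_n\le P(A_n)\to p<H(R)$.

*The maximum principle.* By Taylor's formula,

$$\Psi(x-U_{n+1})=\Psi(x-U_n)-D_n\Psi'(x-U_n)+\tfrac12D_n^2\Psi''(x-U_n)+O\big(D_n^2\min(1,|D_n|)\big).$$

The factor $\Psi'(x-U_n)$ is nonnegative and vanishes unless $x\le U_n\le x+\varepsilon$. So for $x\in I$ the product $b(U_n)\Psi'(x-U_n)$ is uniformly bounded and is at most $(b(x)+\omega)\Psi'(x-U_n)$. Integrate the expansion over $A_n$, and use (2.1), $A_{n+1}\subset A_n$ and $\Psi\ge0$. Uniformly in $x\in I$, we get

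$$G_{n+1}(x)-G_n(x)\le h_n\big[\mathcal LG_n(x)+\omega G_n'(x)+o(1)\big]. \tag{2.4}$$

On the right we may replace $G_n$ by $G_{n+1}$, because for $j=1,2$

$$\|G_{n+1}^{(j)}-G_n^{(j)}\|\le\|\Psi^{(j+1)}\|\,E[|D_n|;A_n]+\|\Psi^{(j)}\|\,P(A_n\setminus A_{n+1})\to0.$$

Let $M_n=\max_I(G_n-H)$. If $n$ is large and $M_{n+1}>0$, this maximum is attained at an interior point $x$. There $G_{n+1}'(x)=H'(x)$ and $G_{n+1}''(x)\le H''(x)$, so (2.4) gives

$$M_{n+1}-M_n\le G_{n+1}(x)-G_n(x)\le h_n\big[\mathcal LH(x)+\omega H'(x)+o(1)\big]\le-ch_n.$$

Thus $M_{n+1}\le\max(0,M_n-ch_n)$ for all large $n$. Since $\sum h_n=\infty$, eventually $M_n\le0$, and then $P\{U_n\le y,A\}\le H(y)\le pF(y)+2\eta$. As $\eta$ is arbitrary,

$$\limsup_{n\to\infty}P\{U_n\le y,A\}\le pF(y).$$

The sequence $-U_n$ satisfies the hypotheses with $-b(-u)$ in place of $b(u)$. Hence also $\limsup P\{U_n\ge y,A\}\le p(1-F(y))$. The two bounds prove the lemma.

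**Lemma 2.2.** Let $X_n$ follow (1.2). Suppose that for all $x$ in an interval $J$ and all large $n$

$$xg(x)\ge\alpha_0x^2,\qquad g(x)^2+Ez_n(x)^2\le K(1+x^2),$$

where $\alpha_0>0$. If $0<q<\min(1,2a\alpha_0)$, then $n^qX_n^2$ is bounded almost surely on the event that $X_n\in J$ for all large $n$.

**Proof.** On $\{X_n\in J\}$, for large $n$,

$$E_nX_{n+1}^2\le\Big(1-\frac{2a\alpha_0}n+\frac{Ka^2}{n^2}\Big)X_n^2+\frac{Ka^2}{n^2}. \tag{2.5}$$

The factor in parentheses is eventually at most $(n/(n+1))^q$. So for each large $N$, conditionally on $\mathcal F_N$,

$$n^qX_n^2\,\chi_{\{X_N,\dots,X_n\in J\}}+2Ka^2\sum_{k\ge n}k^{q-2},\qquad n\ge N,$$

is a nonnegative supermartingale. It converges almost surely, which proves the lemma.

We now state the main theorem of [8]. Below, $\alpha(x)$ equals $\alpha_1$ for $x\ge0$ and $\alpha_2$ for $x<0$, and $C$ is a normalizing constant.

**Theorem 2.1.** Let $X_n$ follow (1.2), and assume that

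1. $xg(x)\ge\alpha_0x^2$ for some $\alpha_0>0$;
2. $|g(x)|\le K_0(1+|x|)$;
3. (1.3) holds with $\Theta=0$ and $0<\gamma<1$;
4. $E|z_n(x)-z_n(0)|^2\le K_0|x|^\nu$ for some $\nu>0$;
5. $Ez_n(0)^2\to\sigma^2>0$;
6. $\sup_nE|z_n(0)|^\mu<\infty$ for some $\mu>2$.

If $\nu\le2$, then $n^{1/(1+\gamma)}X_n$ converges weakly to the law with density

$$f(x)=C\exp\Big\{-\frac{2\alpha(x)}{a\sigma^2}\,\frac{|x|^{1+\gamma}}{1+\gamma}\Big\}. \tag{2.6}$$

For arbitrary $\nu>0$, this conclusion holds if and only if $X_n\to0$ almost surely.

Each condition is implied by the one with the same number in [8, Theorem 2.1]. That theorem also requires $\gamma>1/2$, rates in conditions 3 and 5, and lower bounds on $\nu$ and $\mu$ depending on $\gamma$. It puts no upper bound on $\nu$, but its proof relies on almost sure convergence, which can fail for $\nu>2$ (Remark 2.1). By the last assertion above, we obtain the original statement in every case in which it is true.

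We derive Theorem 2.1 from a local result, in which $g$ may have any number of other roots.

**Theorem 2.2.** Let $X_n$ follow (1.2), and let (1.3) hold at $\Theta$. Assume that, with joint limits in $n$ and $x$,

$$\lim_{n\to\infty,\,x\to\Theta}Ez_n(x)^2=\sigma^2>0,\qquad\lim_{L\to\infty}\ \limsup_{n\to\infty,\,x\to\Theta}E[z_n(x)^2;|z_n(x)|>L]=0. \tag{2.7}$$

Suppose that one of the following cases occurs.

a) $0<\gamma<1$. Set $r_n=n^{1/(1+\gamma)}$ and $b(u)=g_0(u)/a$.

b) $\gamma=1$ and $2a\min(\alpha_1,\alpha_2)>1$. Set $r_n=\sqrt n$ and $b(u)=(2a\alpha(u)-1)u/(2a^2)$.

c) $g(\Theta+x)=x/(2a)+O(|x|^{1+\delta})$ for some $\delta>0$. Set $r_n=\sqrt{n/\ln n}$ and $b(u)=u/(2a^2)$.

Then, with $F$ given by (2.2), for every $y$

$$\lim_{n\to\infty}P\{r_n(X_n-\Theta)<y,\ X_s\to\Theta\}=F(y)\,P\{X_s\to\Theta\}.$$

In case a) the density (2.2) is exactly (2.6), and only this case is needed for Theorem 2.1.

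**Proof of Theorem 2.2.** Take $\Theta=0$. In all three cases $axg(x)\ge x^2/3$ near zero. Lemma 2.2 with $q=1/2$ and a small interval $J$ shows that $X_n=O(n^{-1/4})$ almost surely on $\{X_s\to0\}$. Up to a null set, this event is therefore the increasing union over $N$ of the events

$$A=\{|X_k|\le k^{-1/5}\text{ for all }k\ge N\}.$$

It suffices to prove the assertion with each such $A$ in place of $\{X_s\to0\}$. We apply Lemma 2.1 with

$$A_n=\{|X_k|\le k^{-1/5},\ N\le k\le n\},\qquad U_n=r_nX_n,\qquad a_n=ar_{n+1}/n,\qquad h_n=a_n^2.$$

Here $h_n\sim a^2n^{-2\gamma/(1+\gamma)}$ in cases a) and b), and $h_n\sim a^2/(n\ln n)$ in case c). So $h_n\to0$ and $\sum h_n=\infty$. By (1.2),

$$D_n=-a_n[d_n(X_n)+z_n(X_n)],\qquad d_n(x)=g(x)-\frac{\lambda_n}ax,\qquad\lambda_n=n\Big(1-\frac{r_n}{r_{n+1}}\Big).$$

Uniformly in $|x|\le n^{-1/5}$, in the respective cases:

a) $\lambda_n\to1/(1+\gamma)$, so $d_n(x)=g_0(x)(1+o(1))$, while $a_nr_n^\gamma\to a$;

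b) $\lambda_n\to1/2$, so $d_n(x)=(g_0(x)-\frac x{2a})(1+o(1))$, while $a_nr_n\to a$;

c) $\lambda_n=\frac12-\frac1{2\ln n}+O(n^{-1})$, so $d_n(x)=\frac{x}{2a\ln n}(1+o(1))$, while $a_nr_n\sim a/\ln n$.

In each case $d_n(x)=a_nb(r_nx)(1+o(1))$ and $d_n(x)=o(1)$. Together with $Ez_n(x)=0$ and (2.7), this gives the first two relations in (2.1). For the third, note that if $|d|\le1\le L$, then

$$(d+z)^2\min(1,a_n|d+z|)\le8L^3a_n+4z^2\chi_{\{|z|>L\}}.$$

Put $d=d_n(x)$ and $z=z_n(x)$, take expectations, and let first $n\to\infty$ and then $L\to\infty$, using (2.7). Lemma 2.1 now proves the theorem.

**Proof of Theorem 2.1.** By condition 4, $e=z_n(x)-z_n(0)$ tends to zero in mean square as $x\to0$, uniformly in $n$. Also

$$z_n(x)^2\chi_{\{|z_n(x)|>L\}}\le4e^2+4z_n(0)^2\chi_{\{|z_n(0)|>L/2\}}.$$

So conditions 5 and 6 yield (2.7). By Theorem 2.2, the conclusion holds whenever $X_n\to0$ almost surely. If $\nu\le2$, this convergence follows from Lemma 2.2 with $J=\mathbf R$, whose hypotheses hold by conditions 1, 2, 4 and 6.

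Conversely, for any $\nu>0$ inequality (2.5) holds with $J=[-1,1]$. Hence $\min(1,X_n^2)+Ka^2\sum_{k\ge n}k^{-2}$ is a nonnegative supermartingale for large $n$, and it converges almost surely. If $n^{1/(1+\gamma)}X_n$ converges weakly, then $X_n\to0$ in probability, and so the almost sure limit is zero. The theorem is proved.

**Remark 2.1.** For $\nu>2$ the hypotheses of [8, Theorem 2.1] do not imply convergence. Take $a=n_0=1$,

$$g(x)=\max(|x|^\gamma,|x|)\operatorname{sgn}x,\qquad z_n(x)=(1+|x|^{\nu/2})\xi_n,$$

with independent symmetric signs $\xi_n$. All those hypotheses hold for $1/2<\gamma<1$. If $|X_n|\ge1$, then $|X_{n+1}|\ge|X_n|^{\nu/2}/n-|X_n|$. Choose $X_1\ge1$ so large that $(2^{n-1}X_1)^{\nu/2-1}\ge3n$ for all $n$. By induction, $|X_n|\ge2^{n-1}X_1$.

**Remark 2.2.** Applied at each stable root, Theorem 2.2 gives [8, Theorem 2.2], without the assumption that $X_n$ converges almost surely. Condition B there contains the local forms of conditions 4–6, which imply (2.7) as above. Condition C consists of (2.7) and the alternative b) or c). We read its limits as joint ones, since iterated limits would leave the noise unrestricted for $|x-\Theta|>e^{-n}$.

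## 3 LIMIT BEHAVIOR OF URN SCHEMES WITH NON-SMOOTH URN FUNCTIONS

We return to the market model (1.1). It has the form (1.2) with $a=1$,

$$g(x)=x-\pi(x),\qquad z_n(x)=\pi(x)-\chi_{\{\xi_n<\pi(x)\}}.$$

The noise is bounded and has variance $\pi(x)(1-\pi(x))$. Thus (2.7) holds with $\sigma^2=\theta(1-\theta)$ at every fixed point $\theta\in(0,1)$ at which $\pi$ is continuous. Case a) of Theorem 2.2 gives the following.

**Corollary 3.1.** Let $\pi:[0,1]\to[0,1]$ be a Borel function and let $\theta\in(0,1)$. Suppose that $\pi(\theta+x)=\theta-g_0(x)(1+o(1))$ as $x\to0$, with $0<\gamma<1$. If $P\{X_s\to\theta\}>0$, then conditionally on this event $n^{1/(1+\gamma)}(X_n-\theta)$ converges weakly to the law with density

$$C\exp\Big\{-\frac{2\alpha(x)}{\theta(1-\theta)}\,\frac{|x|^{1+\gamma}}{1+\gamma}\Big\}.$$

In particular, the restriction $\gamma>1/2$ in the model of competing technologies of [8, Section 3] is not needed. Other equilibria of the same urn may fall under case b) or c), each with its own rate.

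## 4 CONCLUSIONS

The limit laws above come from the identity $\mathcal L(F^2)=\sigma^2f^2$. It provides a strict upper function arbitrarily close to $F$, so an error $o(h_n)$ per step does no harm. The drift needs no smoothing and the noise no coupling or truncation. Discarding trajectories that leave a neighborhood of the root only lowers $G_n$, so the conditional theorem needs no separate argument. The method relies on the order of the real line, and we have not attempted to estimate the speed of convergence to the limit law.

## REFERENCES

[1] Addario-Berry, L., E. Beckman and J. Lin (2022). Asymmetric Cooperative Motion in One Dimension. *Trans. Amer. Math. Soc.*, **375**, pp. 2883–2913.

[2] Barles, G. and P.E. Souganidis (1991). Convergence of Approximation Schemes for Fully Nonlinear Second Order Equations. *Asymptotic Analysis*, **4**, pp. 271–283.

[3] Basak, G.K., I. Hu and C.-Z. Wei (1997). Weak Convergence of Recursions. *Stochastic Process. Appl.*, **68**, pp. 65–82.

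[4] Benaïm, M., F. Bouguet and B. Cloez (2017). Ergodicity of Inhomogeneous Markov Chains through Asymptotic Pseudotrajectories. *Ann. Appl. Prob.*, **27**, pp. 3004–3049.

[5] Fabian, V. (1968). On Asymptotic Normality in Stochastic Approximation. *Ann. Math. Stat.*, **39**, pp. 1327–1332.

[6] Hill, B.M., D. Lane and W. Sudderth (1980). A Strong Law for Some Generalized Urn Processes. *Ann. Prob.*, **8**, pp. 214–226.

[7] Kaniovskaia, I.Yu. (1979). Limit Theorems for Recurrent Adaptation Algorithms with Non-Smooth Regression Functions. *Probabilistic Methods in Cybernetics*, Kiev, pp. 57–65 (in Russian; cited after [8]).

[8] Kaniovski, Yu. and G. Pflug (1995). Non-Standard Limit Theorems for Urn Models and Stochastic Approximation Procedures. *Stochastic Models*, **11**, pp. 79–102.

[9] Kersting, G.D. (1978). A Weak Convergence Theorem with Application to the Robbins-Monro Process. *Ann. Prob.*, **6**, pp. 1015–1025.

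[10] Khinchin, A. (1933). *Asymptotische Gesetze der Wahrscheinlichkeitsrechnung*, Springer, Berlin.

[11] Lindeberg, J.W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.*, **15**, pp. 211–225.

[12] Major, P. and P. Révész (1973). A Limit Theorem for the Robbins-Monro Approximation. *Z. Wahrsch. Verw. Geb.*, **27**, pp. 79–86.

[13] Robbins, H. and S. Monro (1951). A Stochastic Approximation Method. *Ann. Math. Stat.*, **22**, pp. 400–407.

[14] Robbins, H. and D. Siegmund (1971). A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications. *Optimizing Methods in Statistics*, Academic Press, New York, pp. 233–257.

[15] Zhang, J., C. Mao and D. Mukherjee (2026). Scaling Limits of Constant-Stepsize SGD at Flat Minima. arXiv:2607.16384.
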